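\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{\textbf{Controlling Waves from Every Open Set by Small Changes of the Speed: Flat Tori, Round Spheres and Rigidity in Positive Genus}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when an arbitrarily small, time-dependent change of the wave speed makes the wave equation exactly controllable from any prescribed open set. On a closed orientable surface of positive genus, this is possible if and only if the metric is flat. The same criterion decides whether a quasilinear equation of Westervelt type is controllable near rest from every open set, by small solutions in Sobolev spaces of high order. In every dimension $n\ge2$, when some geodesic stays away from the control region, the optimal control time at amplitude $\e$ has order $\e^{-1/2}$ on flat tori and $\e^{-1}$ on round spheres. In negative curvature it is infinite.
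\end{abstract}

\section{Introduction and the Main Results}

Let $T>0$ and let $(M,g)$ be a smooth, closed, connected Riemannian manifold of dimension $n\ge2$. Its Laplacian $\Delta$ has the coefficient matrix $A=g^{-1}$. Let $\omega\subset M$ be open and nonempty. We study the equations
\begin{align}
y_{tt}-c(t,x)^2\Delta y&=f,\label{lin}\\
y_{tt}-a(y)\Delta y&=b(y)y_t^2+f\label{ql}
\end{align}
in $(0,T)\times M$, where the real control $f$ is supported in $[0,T]\times\omega$. The functions $c>0$, $a>0$ and $b$ are smooth, and we always assume
\[
a(0)=1,\qquad a'(0)\ne0 .
\]
Put $X^m=H^{m+1}(M)\times H^m(M)$. Solutions satisfy $(y,y_t)\in C([0,T];X^m)$, and controls lie in $L^2(0,T;H^m)$. For \eqref{lin} we take $m=0$. For \eqref{ql} we fix an integer $m\ge n/2+4$. The \emph{size} of a solution is $\sup_t\|(y,y_t)(t)\|_{X^m}$.

For $c=1$, equation \eqref{lin} is exactly controllable under the Geometric Control Condition \cite{BLR}, and it is not if a geodesic misses $\overline\omega$ \cite{Ra}. We ask whether a small change of the speed can remove this obstruction. The change may be imposed, or it may be produced by the solution itself.

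\begin{condition}\label{CL}
For every $k\in\mathbb N$ and $\rho>0$ there are $T$ and $c$, with $\|c-1\|_{C^k}\le\rho$, such that \eqref{lin} is exactly controllable in time $T$.
\end{condition}

\begin{condition}\label{CN}
For every $\rho>0$ there is $\delta>0$ such that any two states of norm at most $\delta$ in $X^m$ are joined, in some time, by a solution of \eqref{ql} of size at most $\rho$.
\end{condition}

The question is suggested by Liu's criterion \cite{Liu}. It provides a convex weight for $A=\operatorname{diag}(a^1,\dots,a^n)$ when the derivatives $a^i_{x_1}$, $i\ne1$, have a common strict sign, however small they are.

\begin{example}
On $(\R/2\pi\mathbb Z)^n$ let $\omega=\{|x_1|<1\}$. The geodesics in $\{x_1=\pi\}$ miss $\overline\omega$. A speed equal to $1+\e x_1$ for $1\le x_1\le2\pi-1$ satisfies Liu's sign condition there, and it bends all these geodesics into $\omega$. Since $x_1$ is harmonic, a steady state of \eqref{ql} can produce such a gradient.
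\end{example}

If $\omega$ is a small ball, periodicity rules out a speed that is strictly monotone in one coordinate outside $\omega$. We shall use a finite sequence of harmonic profiles instead. Our main result is the following criterion.

\begin{theorem}\label{T1}
Let $M$ be an orientable surface of genus at least one. The following are equivalent:
\begin{enumerate}
\item[(i)] the curvature of $g$ vanishes identically;
\item[(ii)] Condition \ref{CL} holds for every nonempty open $\omega$;
\item[(iii)] Condition \ref{CN} holds for every nonempty open $\omega$.
\end{enumerate}
\end{theorem}

It follows at once from the next two theorems, which say more.

\begin{theorem}\label{T2}
Let $n\ge2$. Let $M$ be a flat torus and $\alpha=\frac12$, or the unit sphere and $\alpha=1$. Let $\omega$ be any nonempty open set.
\begin{enumerate}
\item[(i)] There are $S>0$ and $V\in C_c^\infty((0,S)\times M)$ such that, for all small $\e>0$, equation \eqref{lin} with $c=1+\e V(\e^\alpha t,x)$ is exactly controllable in time $S\e^{-\alpha}$.
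\item[(ii)] There is $C$ such that, for all small $\delta>0$, any two states of norm at most $\delta$ in $X^m$ are joined in time at most $C\delta^{-\alpha}$ by a solution of \eqref{ql} of size at most $C\delta$.
\item[(iii)] Suppose that a complete geodesic stays at positive distance from $\omega$. There is $c_0>0$ such that the following holds for small $\rho$ and $T\le c_0\rho^{-\alpha}$. Equation \eqref{lin} is not exactly controllable for any $c$ with $\|c-1\|_{C^1}\le\rho$. Moreover, there are arbitrarily small states which no solution of \eqref{ql} of size at most $\rho$ steers to rest in time $T$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T3}
Consider either of the following situations:
\begin{enumerate}
\item[(a)] $M$ is a non-flat orientable surface of genus at least one, and $\omega$ is a suitably chosen nonempty open set;
\item[(b)] $M$ has negative sectional curvature, and a complete geodesic stays at positive distance from $\omega$.
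\end{enumerate}
Then there is $\rho>0$ such that \eqref{lin} is not exactly controllable for any $T$ and any $c$ with $\sup|c-1|\le\rho$. Moreover, there are arbitrarily small states in $X^m$ which no solution of \eqref{ql} with $\sup|y|\le\rho$ steers to rest in any time.
\end{theorem}

Note that Theorem \ref{T3} puts no bound on the derivatives of $c$ or $y$.

\begin{corollary}
Suppose that a complete geodesic stays at positive distance from $\omega$. Let $T(\e)$ be the infimum of the exact controllability times of \eqref{lin} over all $c$ with $\|c-1\|_{C^1}\le\e$. For small $\e$,
\[
T(\e)\asymp\e^{-1/2}\ \text{ on flat tori},\qquad T(\e)\asymp\e^{-1}\ \text{ on round spheres},
\]
and $T(\e)=\infty$ in negative curvature.
\end{corollary}

\section{Proof of the Main Theorems}

In Sections 2.1--2.3, \emph{case 1} is the flat torus and \emph{case 2} is the sphere. Fix $\chi\in C_c^\infty(\omega)$ with $0\le\chi\le1$ and $\omega_0=\{\chi>0\}\ne\emptyset$. Set
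\[
\cH=\{h\in C^\infty(M;\R):\ \supp\Delta h\subset\omega_0\}.
\]
We write $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_s$ for the $H^s$ norm. The classical pseudodifferential operators of order $s$ form the class $\Psi^s$. For operators, $O(\cdot)$ refers to the norm on $L^2$.

\subsection{Sweeping the rays with harmonic functions}

We define a compact space $\mathcal P$, divided into connected leaves. Each $p\in\mathcal P$ labels a closed submanifold $\Sigma_p\subset M$, and $\bar h(p)$ denotes the mean of $h$ over $\Sigma_p$. Each smooth $h$ defines a vector field $X_h$ along the leaves, which depends linearly on $h$.

\emph{Case 1.} Let $M=\R^n/\Gamma$, with frequency lattice $\Gamma^*$. Let $\mathcal L$ be the set of proper subgroups $L\subset\Gamma^*$ such that $\Gamma^*/L$ is torsion free. It is compact in $\{0,1\}^{\Gamma^*}$, because $\Gamma^*$ is finitely generated. Put $\mathcal P=\mathcal L\times M$ and $\Sigma_{(L,x)}=x+L^\perp$. Then
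\[
\bar h(L,x)=h_L(x):=\sum_{k\in L}\hat h(k)e^{ik\cdot x}
\]
is continuous on $\mathcal P$, together with its derivatives in $x$. The leaves are the sets $\{L\}\times(x+\operatorname{span}L)$, and $X_h=-\nabla h_L$.

\emph{Case 2.} Here $\mathcal P$ is the symplectic manifold of oriented great circles. It is a single leaf, and $\Sigma_p$ is the circle $p$. The field $X_h$ is the Hamiltonian field of $\bar h$. Equivalently, it is induced by the Hamiltonian $\bar h|\xi|$ on $T^*M\setminus0$.

Let $\Phi^h$ be the time-one map of $X_h$. The open set $U=\{\overline{\chi^2}>0\}\subset\mathcal P$ meets every leaf.

\begin{lemma}\label{sweep}
There are $h_1,\dots,h_r\in\cH$ such that, for every $p\in\mathcal P$, one of the points $\Phi^{h_j}\cdots\Phi^{h_1}p$, $0\le j\le r$, lies in $U$.
\end{lemma}

\begin{proof}
Let $p\notin U$, so that $\Sigma_p\cap\omega_0=\emptyset$. We claim that the vectors $X_h(p)$, $h\in\cH$, span the tangent space of the leaf. If not, there is a nonzero normal field $J$ along $\Sigma_p$ such that the distribution $\nu(h)=\int_{\Sigma_p}dh(J)$ vanishes on $\cH$. The field $J$ is constant in case 1 and is a Jacobi field in case 2.

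Since $\nu(1)=0$, we can solve $\Delta G=\nu$. Then $G$ annihilates all functions of mean zero in $C_c^\infty(\omega_0)$. After subtracting a constant, $G=0$ in $\omega_0$. Now $G$ is harmonic in $M\setminus\Sigma_p$, and this set is connected unless $M=S^2$. On $S^2$, both $\nu$ and $G$ are invariant under the antipodal map, which exchanges the two components. So in all cases $\supp G\subset\Sigma_p$. The Laplacian raises by two the transversal order of a nonzero distribution supported on a submanifold. But $\nu$ has transversal order one. This contradiction proves the claim.

The maps $\Phi^h$, $h\in\cH$, generate a group, and $(\Phi^h)^{-1}=\Phi^{-h}$. The set of points whose orbit misses $U$ is closed. By the claim and the inverse function theorem, it is also open in each leaf. Since every leaf meets $U$, this set is empty. By compactness, finitely many sets $\mathsf w_i^{-1}(U)$ cover $\mathcal P$, where each $\mathsf w_i$ is a word in the maps $\Phi^h$. It remains to list the letters of $\mathsf w_1,\mathsf w_1^{-1},\mathsf w_2,\mathsf w_2^{-1},\dots$ in the order in which they act.
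\end{proof}

Fix a real $\beta\in C_c^\infty(0,1)$ with $\int\beta(s)\,ds=\int(1-s)\beta(s)\,ds=1$. In case 2, put $S_1=r$ and $V(s,x)=\beta(s-j+1)h_j(x)$ for $s\in[j-1,j]$. Then every trajectory of $X_{V(s)}$ on $[0,S_1]$ meets $U$.

In case 1 the rays have inertia. In slow time they are modelled by
\begin{equation}\label{model}
\dot x=v,\qquad \dot v=-\nabla V(s,x)+\frac{v\cdot\nabla V(s,x)}{|v|^2}\,v ,
\end{equation}
which preserves $|v|$. We overcome the inertia by acting on many time scales.

\begin{lemma}\label{rays}
In case 1 there are $S_1,v_0,c_1>0$ and $V\in C_c^\infty((0,S_1)\times M)$, with $V(s,\cdot)\in\cH$, such that every solution of \eqref{model} with $|v|\ge v_0$ satisfies $\int_0^{S_1}\chi^2(x(s))\,ds\ge c_1$.
\end{lemma}

\begin{proof}
Define $\widetilde\Phi^h(L,x)=(L,Y(1))$, where
\begin{equation}\label{newton}
Y''=-\beta(\sigma)\nabla h_L(Y),\qquad Y(0)=x,\quad Y'(0)=0 .
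\end{equation}
The map $\widetilde\Phi^{h/j}$ moves $x$ by $-j^{-1}\nabla h_L(x)+O(j^{-2})$, uniformly on $\mathcal P$. So its $j$-th iterate tends uniformly to $\Phi^h$. By compactness, Lemma \ref{sweep} remains true for the maps $\widetilde\Phi^h$, with a longer list that we again call $h_1,\dots,h_r$. Repeat this list $n$ times to obtain $h_1,\dots,h_I$, where $I=nr$.

For $R>1$ put $s_0=0$, $s_j=s_{j-1}+R^{-j}$, $S_1=s_I$, and
\[
V(s,x)=R^{2j}\beta\big(R^j(s-s_{j-1})\big)h_j(x),\qquad s\in[s_{j-1},s_j].
\]
It suffices to find $R$ such that every solution with $|v|\ge R^{I+1}$ satisfies
\begin{equation}\label{hit}
\max_j\ R^j\int_{s_{j-1}}^{s_j}\chi^2(x(s))\,ds\ge R^{-1}.
\end{equation}

Suppose that \eqref{hit} fails for a sequence of such solutions with $R\to\infty$. Pass to a subsequence along which $x(s_j)\to x_j$ and $R^{-j}|k\cdot v(0)|$ converges in $[0,\infty]$, for all $0\le j\le I$ and $k\in\Gamma^*$. Let $L_j$ be the set of $k$ for which this limit is finite. Then $L_0\subset\dots\subset L_I$. All these groups belong to $\mathcal L$, since $R^{-I}|v|\to\infty$. A strict inclusion raises the rank, so there are at most $n-1$ strict inclusions. Hence $L_{j_0}=\dots=L_{j_0+r}=:L$ for some multiple $j_0$ of $r$.

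Fix $j_0<j\le j_0+r$ and put $Z(\sigma)=x(s_{j-1}+R^{-j}\sigma)$ for $0\le\sigma\le1$. Then $Z''$ is bounded. We also have $|v(s)-v(0)|\le CR^l$ for $s\le s_l$. Two facts follow.
\begin{itemize}
\item If $k\in L=L_{j-1}$, then $k\cdot Z'(0)\to0$, and $k\cdot v/|v|\to0$ uniformly.
\item If $k\notin L=L_j$, then $|k\cdot Z'|\to\infty$ uniformly. Integration by parts gives $\int_0^\sigma\varphi\,e^{ik\cdot Z}\to0$, uniformly in $\sigma$, for each smooth function $\varphi$ on $[0,1]$.
\end{itemize}
Let $\pi_L$ be the orthogonal projection onto $\operatorname{span}L$, and put $Z_L=Z(0)+\pi_L(Z-Z(0))$. Expanding $h_j$ in Fourier series, we get
\[
Z_L'(\sigma)=-\int_0^\sigma\beta\,\nabla(h_j)_L(Z_L)+o(1).
\]
So $Z_L$ tends to the solution $Y$ of \eqref{newton} with $h=h_j$ and $x=x_{j-1}$. In particular $x_j\in Y(1)+L^\perp$. In the same way,
\[
\int_0^1(\chi^2)_L(Y)\,d\sigma=\lim\int_0^1\chi^2(Z)\,d\sigma=0 .
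\]
Thus $(L,x_j)\notin U$ for $j_0\le j\le j_0+r$. On $\{L\}\times M$, translations by $L^\perp$ preserve $U$ and commute with the maps $\widetilde\Phi^h$. This contradicts the choice of $h_1,\dots,h_r$.
\end{proof}

From now on $V$ and $S_1$ are fixed, and $V=0$ for $s\ge S_1$. Define two functions $q$ and $\mathsf e$ by their values along each trajectory:
\begin{equation}\label{esc}
q=S_1\Big/\int_0^{S_1}\chi^2\,ds',\qquad \mathsf e(s)=\int_0^s(1-q\chi^2)\,ds'.
\end{equation}
In case 1 we use the trajectories of \eqref{model}. This gives functions of $(s,x,v)$ for $|v|\ge v_0$. They are bounded together with all their derivatives in $(x,v)$, because all derivatives of positive order of the vector field \eqref{model} are bounded. In case 2 we use the trajectories of $X_{V(s)}$, with $\overline{\chi^2}$ in place of $\chi^2$. This gives smooth functions on $[0,S_1]\times\mathcal P$. In both cases $\mathsf e$ vanishes at $s=0$ and at $s=S_1$.

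\subsection{A uniform linear estimate}

Let $\eta=\e^\alpha\le\kappa\le1$. For $S_2\ge1$ put $S=S_1+S_2$, $T_1=S_1/\eta$ and $T=S/\eta$. We call a speed \emph{admissible} if
\[
c=1+\e V(\eta t,x)+\e W(t,x),\qquad \|W(t)\|_{m+1}+\|W_t(t)\|_m\le\kappa\quad\text{a.e. on }[0,T].
\]
Here either $m\ge n/2+4$, or $m=0$ and $W=0$.

\begin{proposition}\label{P}
There are $S_2,\kappa,\e_0,C$ with the following property. Let $\e\le\e_0$, let $c$ be admissible, and let $Y_0,Y_1\in X^m$ and $F\in L^1(0,T;H^m)$. Then there is $f$, supported in $[0,T]\times\supp\chi$, such that a solution of $y_{tt}-c^2\Delta y=F+f$ joins $Y_0$ to $Y_1$ and
\[
\sup_t\|(y,y_t)\|_{X^m}+T^{-1/2}\|f\|_{L^2H^m}\le C\big(\|Y_0\|_{X^m}+\|Y_1\|_{X^m}+\|F\|_{L^1H^m}\big).
\]
\end{proposition}

We first deal with the zero eigenvalue. Let $\Pi_0$ be the mean value, and choose $\mu>0$ with $\mu^2$ below the first positive eigenvalue of $-\Delta$. Let $\chi_0=\chi/\Pi_0\chi$, and let $\varphi_0$ solve $(\Delta+\mu^2)\varphi_0=\mu^2\chi_0$. Then $\Pi_0\varphi_0=1$. Put
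\[
\La=\sqrt{-\Delta}+\mu\Pi_0,\qquad \Theta=\La^m\big(1-(\varphi_0-1)\Pi_0\big),\qquad B=\Theta\chi\Theta^{-1}.
\]
These operators are real. We have $\Theta^{-1}=(1+(\varphi_0-1)\Pi_0)\La^{-m}$ and $B^*-\chi\in\Psi^{-1}$. Testing on $\varphi_0$ and on functions of mean zero gives
\begin{equation}\label{conj}
\Delta=-\Theta^{-1}\La^2\Theta+\mu^2\chi_0\Pi_0 .
\end{equation}
We also set
\[
H=\tfrac12(c\La+\La c),\qquad N=\eta/\e,\qquad P=(1+\La/N)^{-1}.
\]
Thus $N=1/\eta$ in case 1 and $N=1$ in case 2. Note that $\|\La^{-1}\phi\|\le C\|P\phi\|$.

For $m\ge n/2+4$ and $Q\in\Psi^l$ we use the standard commutator bound
\begin{equation}\label{comm}
\|[Q,W]\phi\|_s\le C\|W\|_{m+1}\|\phi\|_{s+l-1}.
\end{equation}
We need it only for $(l,s)=(m,0)$, and for $l\in\{0,1\}$ with $|s|\le1$; see \cite{Ta}.

\begin{lemma}\label{E}
If $\kappa$ is small, there are operators $E(s)$ and $G(s)$, $0\le s\le S_1$, bounded on $L^2$ uniformly in $s$ and $\eta$, with the following properties. The family $E$ is $C^1$ in $s$, both $E(0)$ and $E(S_1)$ are $O(\eta)$, and for admissible $c$ and $s=\eta t$,
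\[
\Big\|\Big(\partial_sE+\frac i\eta[H,E]-1+\chi^2G\Big)\phi\Big\|\le\frac12\|\phi\|+C\|P\phi\| .
\]
\end{lemma}

\begin{proof}[Proof in case 1]
Let $K\ge1$. Let $\psi\in C^\infty(\R;[0,1])$ vanish on $(-\infty,1]$ and equal $1$ on $[2,\infty)$. Put
\[
p(s,x,\xi)=\mathsf e\Big(s,x,\frac{\xi}{\eta|\xi|}\Big)\psi\Big(\frac{\eta|\xi|}K\Big)=\sum_{l\in\Gamma^*}p_l(s,\xi)e^{il\cdot x}.
\]
Let $E=\operatorname{Op}(p)=\sum_le^{il\cdot x}p_l(s,-i\nabla)$, and define $G$ in the same way from $q$. The norm of such an operator is at most $\sum_l\sup|p_l|$. For $j\le2$ we have $|\nabla_\xi^jp_l|\le C_l(\eta|\xi|)^{-j}$. Here and below, $C_l$ decreases rapidly in $l$ and does not depend on $K$ or $\eta$.

Let $\lambda(k)$ be the eigenvalue of $\La$ on $e^{ik\cdot x}$. For $k\ne0$,
\[
\big|\lambda(k+l)-\lambda(k)-l\cdot k/|k|\big|\le C|l|^2/|k|.
\]
Since $\eta|\xi|\ge K$ on $\supp p$, this gives
\[
\frac i\eta[\La,E]=\operatorname{Op}\Big(\frac\xi{\eta|\xi|}\cdot\nabla_xp\Big)+O(1/K).
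\]

Next, $H=\La+\eta^2(V+W)\La+O(\eta^2)$. For $j\in\Gamma^*$, the commutator of $e^{ij\cdot x}\La$ with $e^{il\cdot x}p_l(-i\nabla)$ sends $e^{ik\cdot x}$ to $e^{i(j+l+k)\cdot x}$ times
\[
\big(\lambda(k+l)-\lambda(k)\big)p_l(k)-\lambda(k)\big(p_l(k+j)-p_l(k)\big).
\]
The first term is bounded by $C_l$. For the second we have
\begin{align*}
\eta\lambda(k)\,|p_l(k+j)-p_l(k)|&\le C_l|j|,\\
\eta\lambda(k)\,|p_l(k+j)-p_l(k)-j\cdot\nabla_\xi p_l(k)|&\le C_l|j|^2/K .
\end{align*}
Indeed, if $|j|\le|k|/2$, these follow from Taylor's formula, since the left sides vanish unless $\eta|k|\ge2K/3$. If $|j|>|k|/2$, both left sides are at most $C_l|j|$, and they vanish unless $|j|\ge K/3$.

We use the first bound for $W$, whose Fourier coefficients satisfy $\sum(1+|j|)|\hat W(j)|\le C\kappa$. We use the second for $V$. This yields
\[
\partial_sE+\frac i\eta[H,E]=\operatorname{Op}\Big(\partial_sp+\frac\xi{\eta|\xi|}\cdot\nabla_xp-\eta|\xi|\nabla V\cdot\nabla_\xi p\Big)+O(1/K+\kappa).
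\]
The derivative of $\psi$ contributes $O(\eta)$. The rest of the symbol is $\psi$ times the derivative of $\mathsf e$ along \eqref{model}. By \eqref{esc}, it equals $\psi(1-\chi^2q)$. Finally, $0\le1-\psi(\eta\sqrt{-\Delta}/K)\le CKP$. Fix $K$ large and take $\kappa$ small.
\end{proof}

\begin{proof}[Proof in case 2]
Regard $\mathsf e$ and $q$ as symbols of degree zero that are invariant under the geodesic flow $g_\tau$. Let $\operatorname{Op}$ be a fixed linear quantization. The operator $\La_0=(-\Delta+(n-1)^2/4)^{1/2}$ has spectrum in $\mathbb Z+(n-1)/2$. Following Weinstein \cite{We}, put
\[
E_0=\frac1{2\pi}\int_0^{2\pi}e^{i\tau\La_0}\operatorname{Op}(\mathsf e)e^{-i\tau\La_0}\,d\tau .
\]
This operator commutes with $\La$ and vanishes at $s=0$ and $s=S_1$. By Egorov's theorem it lies in $\Psi^0$ and has principal symbol $\mathsf e$.

The mean of $\{V|\xi|,\mathsf e\}$ over a geodesic is $X_V\mathsf e$. So, by \eqref{esc}, the symbol
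\[
d=\partial_s\mathsf e+\{V|\xi|,\mathsf e\}-1+\chi^2q
\]
has mean zero over each geodesic. Hence $\mathsf e_1=-\frac1{2\pi}\int_0^{2\pi}\tau\,(d\circ g_\tau)\,d\tau$ solves $\{|\xi|,\mathsf e_1\}=-d$. Put $E=E_0+\eta\operatorname{Op}(\mathsf e_1)$ and $G=\operatorname{Op}(q)$. Since $\e=\eta$, \eqref{comm} gives
\[
\partial_sE+\frac i\eta[H,E]=\partial_sE_0+\frac i2[V\La+\La V,E_0]+i[\La,\operatorname{Op}(\mathsf e_1)]+O(\kappa).
\]
The sum of the first three terms is $1-\chi^2G$, modulo a bounded family in $\Psi^{-1}$.
\end{proof}

\begin{lemma}\label{res}
For each $K\ge1$ there is $C_K$, independent of $\eta$, such that for all $\tau\in\R$ and $\phi\in L^2$,
\[
\|P\phi\|\le K^{-1}\|\phi\|+C_K\big(N\|P(\La-\tau)\phi\|+\|B^*\phi\|\big).
\]
\end{lemma}

\begin{proof}
If $|\tau|\ge2KN$, split the spectrum at $KN$. Above this value $P\le1/K$, and below it $|\La-\tau|\ge1$. This gives the estimate.

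Let $|\tau|<2KN$, and let $\Pi$ be the spectral projection on $|\La-\tau|\le1/(5KN)$. Then $\|(1-\Pi)\phi\|\le C_KN\|P(\La-\tau)\phi\|$. It remains to prove $\|\phi\|\le C_K\|B^*\phi\|$ on the range of $\Pi$.

If $\phi$ is a finite sum of eigenfunctions, then $\Theta^*\phi$ is analytic, so $B^*\phi=0$ implies $\phi=0$. This settles every bounded range of $\tau$, and hence case 2. For large $\tau$ in case 1, recall that $B^*-\chi\in\Psi^{-1}$. So it suffices to prove, uniformly in $\tau$, that
\begin{equation}\label{shell}
\|\phi\|\le C\|\chi\phi\|\qquad\text{if }\ \supp\hat\phi\subset\{k:\ ||k|^2-\tau^2|\le1\}.
\end{equation}
This estimate goes back to Jaffard \cite{Ja}. We include a proof for all lattices, using Beurling's method of weak limits.

We first show that $\|\hat\phi\|_{\ell^\infty}\le C\|\hat\chi*\hat\phi\|_{\ell^\infty}$ for such $\phi$. Otherwise, normalized translates of a sequence $\hat\phi_j$ converge pointwise to a bounded sequence $z\ne0$ with $\hat\chi*z=0$. There are affine functions $\ell_j$ such that each $k\in\supp z$ satisfies $||k|^2+\ell_j(k)|\le1$ for large $j$. Apply this to an affine basis chosen from $\supp z$. It shows that the restrictions of the $\ell_j$ to the affine hull of $\supp z$ have bounded coefficients. Hence $|k|^2\le C(1+|k|)$ on $\supp z$. So $z$ defines a nonzero trigonometric polynomial that vanishes on $\omega_0$, which is impossible.

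Now apply the $\ell^\infty$ bound to $\varpi\hat\phi$, where $\varpi(k)=(1+\sigma|k-k_0|)^{-n}$. Commuting $\varpi$ with the convolution costs at most
\[
\sum_l|\hat\chi(l)|\big((1+\sigma|l|)^n-1\big)\,\|\varpi\hat\phi\|_{\ell^\infty}.
\]
This is absorbed if $\sigma>0$ is small. Hence $|\hat\phi(k_0)|^2\le C\sum_k\varpi(k)^2|\widehat{\chi\phi}(k)|^2$. Summing over $k_0$ gives \eqref{shell}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P}]
We assume $\kappa S\le1$. Until $S_2$ is fixed, the constants $C$ do not depend on $S_2$, $\kappa$ or $\eta$.

\emph{Step 1: reduction to first order.} We look for a control of the form
\[
f=\chi\Theta^{-1}u-\mu^2c^2\chi_0\Pi_0y
\]
with $u\in L^2((0,T)\times M)$ real. By \eqref{conj}, $z_1=\Theta y_t$ and $z_2=\La\Theta y$ satisfy
\[
\partial_tz_1=-\Theta c^2\Theta^{-1}\La z_2+Bu+\Theta F,\qquad \partial_tz_2=\La z_1 .
\]
Write $\equiv$ for equality modulo operators of the form
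\begin{equation}\label{negl}
O(\kappa\eta)+\eta\,1_{[0,T_1]}(t)\,\La^{-1}O(1).
\end{equation}
Let $D=\e[\La,V]$. For a fixed integer $j$ we have $c^j=1+j\e V+O(\kappa\e)$ in $H^{m+1}$, and in every $C^k$ if $W=0$. Also $\partial_tc^j=O(\kappa\eta)$ and $\partial_tD=O(\kappa\eta)$. So \eqref{comm} and the symbolic calculus give
\[
[\La,c^j]\equiv jD,\quad \Theta c^2\Theta^{-1}\La\equiv c^2\La+2mD,\quad H\equiv c\La+\tfrac12D,\quad HD\La^{-1}\equiv D .
\]
Set $w_1=c^{m-1}z_1$ and $w_2=c^mz_2+(m-\frac12)D\La^{-1}z_2$. This change of unknowns is $1+O(\e)$ on $L^2$. Leaving out the source terms, we find
\begin{align*}
\partial_tw_1&\equiv-c^{m+1}\La z_2-2mDz_2\equiv-Hw_2,\\
\partial_tw_2&\equiv c^m\La z_1+(m-\tfrac12)Dz_1\equiv Hw_1 .
\end{align*}
Hence $w=w_1-iw_2$ solves
\begin{equation}\label{w}
w_t+iHw=\cR w+c^{m-1}(Bu+\Theta F),
\end{equation}
where $\cR$ is real-linear and of the form \eqref{negl}. The map $(y,y_t)\mapsto w$ is an isomorphism of $X^m$ onto $L^2(M;\mathbb C)$, with uniform bounds.

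For the real scalar product, the adjoint equation is $\phi_t+iH\phi=-\cR^*\phi$, and
\[
\|\cR^*\phi\|\le C\eta\big(\kappa\|\phi\|+1_{[0,T_1]}\|P\phi\|\big).
\]
Let $\phi$ be a solution, and put
\[
\cM=\sup_{[0,T]}\|\phi\|,\qquad \mathcal O^2=\eta\int_0^T\|B^*\phi\|^2dt .
\]
Since $H$ is self-adjoint, Gronwall's inequality gives $\cM\le C\|\phi(t)\|$ for all $t$. The energy identities used here and below are justified by the usual regularization.

\emph{Step 2: high frequencies.} Integrate $\frac d{dt}\re\langle E(\eta t)\phi,\phi\rangle$ over $[0,T_1]$. Lemma \ref{E} gives
\[
\frac\eta2\int_0^{T_1}\|\phi\|^2dt\le C\kappa\cM^2+C\cM\,\eta\int_0^{T_1}\big(\|\chi\phi\|+\|P\phi\|\big)dt .
\]
We have $\|\chi\phi\|\le\|B^*\phi\|+C\|P\phi\|$. So, for small $\kappa$,
\[
\cM\le C\mathcal O+C\sup_{[0,T_1]}\|P\phi\| .
\]
Next, $[H,P]=N^{-1}P[\La,H]P$ and $\|P\La\|\le N$. By \eqref{comm},
\[
\|[H,P]\phi\|\le C\eta(\kappa+1_{[0,T_1]})\|P\phi\|.
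\]
Gronwall's inequality, applied to $P\phi$, now yields
\begin{equation}\label{high}
\cM\le C\mathcal O+C\inf_{[T_1,T]}\|P\phi\|+C\kappa S\cM .
\end{equation}

\emph{Step 3: low frequencies.} Let $\mathcal E=\phi_t+i\La\phi$. On $[T_1,T]$ we have $V=0$, and therefore
\[
\|P\mathcal E\|\le C(N\kappa\e+\kappa\eta)\cM\le C\kappa\eta\cM .
\]
Put $\vartheta(t)=\beta(\eta(t-T_1)/S_2)$. Apply Lemma \ref{res} to the Fourier transform in time of $\vartheta\phi$, as in \cite{BZ}, and use Plancherel's theorem. We have $N\eta\le1$, $\|\vartheta\|_{L^2}^2\asymp S_2/\eta$ and $\|\vartheta'\|_{L^2}\le C\eta S_2^{-1}\|\vartheta\|_{L^2}$. Dividing by $\|\vartheta\|_{L^2}$, we obtain
\[
\inf_{[T_1,T]}\|P\phi\|\le K^{-1}\cM+C_K\big((S_2^{-1}+\kappa)\cM+\mathcal O\big).
\]
Insert this in \eqref{high}. Choose $K$ large, then $S_2$ large, then $\kappa$ small. This gives $\cM\le C\mathcal O$.

\emph{Step 4: real controls.} Let $(\cdot,\cdot)$ be the complex bilinear $L^2$ pairing. Then
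\[
\|B^*\phi\|^2=2\|B^*\re\phi\|^2-\re(BB^*\phi,\phi).
\]
The real symmetric operator $Q=\int_0^\infty e^{-s\La}BB^*e^{-s\La}ds$ solves $\La Q+Q\La=BB^*$. The commutator $[\La,Q]$ is bounded because $[\La,BB^*]$ is. Hence $\La Q$ is bounded. On all of $[0,T]$ we have $\|\La^{-1}\mathcal E\|\le C\eta\cM$, so
\[
\frac d{dt}(Q\phi,\phi)=-i(BB^*\phi,\phi)+O(\eta\cM^2).
\]
It follows that $\eta\,|\int_0^T(BB^*\phi,\phi)\,dt|\le C\eta\cM^2$. Since $c^{m-1}=1+O(\e)$, we conclude for small $\e$ that
\[
\cM^2\le C\eta\int_0^T\|B^*(c^{m-1}\re\phi)\|^2dt .
\]
This is the observability inequality dual to \eqref{w}. Put $\mathcal D=\|Y_0\|_{X^m}+\|Y_1\|_{X^m}+\|F\|_{L^1H^m}$. By duality, there is a real $u$ that joins the prescribed states and satisfies $\|u\|_{L^2L^2}\le C\eta^{1/2}\mathcal D$. Then $\|u\|_{L^1L^2}\le C\mathcal D$, and \eqref{w} gives $\sup\|w\|\le C\mathcal D$. The bound on $f$ follows from its definition.
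\end{proof}

\subsection{Proof of Theorem \ref{T2}, parts (i) and (ii)}

Part (i) is Proposition \ref{P} with $m=0$, $W=0$ and $F=0$.

For (ii), let $\sigma>0$ be a small constant and put $\e=\delta/\sigma^2$. Define
\[
\bar y(t,x)=\frac{2\e}{a'(0)}V(\eta t,x).
\]
This function vanishes near $t=0$ and $t=T$, and $\Delta\bar y$ is supported in $[0,T]\times\supp\chi$. Let $\mathcal K$ be the set of real $\zeta$ with
\[
\sup_t\|(\zeta,\zeta_t)\|_{X^m}\le\sigma\e,\qquad \|\zeta_{tt}\|_{L^2H^{m-1}}\le1 .
\]
It is convex, and it is compact in $C([0,T];H^m)\cap C^1([0,T];H^{m-1})$. For $\zeta\in\mathcal K$ put
\[
c=\sqrt{a(\bar y+\zeta)},\qquad F=b(\bar y+\zeta)(\bar y_t+\zeta_t)^2-\bar y_{tt}.
\]
By Taylor's formula, $c$ is admissible once $C(\sigma+\e)\le\kappa$. Since $\e T\le S$, we have $\|F\|_{L^1H^m}\le C(\sigma^2+\eta)\e$.

Let $\mathcal F(\zeta)$ be the set of $z\in\mathcal K$ such that:
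\begin{itemize}
\item $z$ has the prescribed initial and final states;
\item $f=z_{tt}-c^2\Delta z-F$ is supported in $[0,T]\times\supp\chi$, and $\|f\|_{L^2H^m}\le1$.
\end{itemize}
Proposition \ref{P} provides a solution $z$ of size at most $C(\sigma^2+\eta)\e$, with
\[
\|f\|_{L^2H^m}+\|z_{tt}\|_{L^2H^{m-1}}\le CT^{1/2}\e\le C\e^{1/2}.
\]
So $\mathcal F(\zeta)\ne\emptyset$ if we first fix $\sigma$ small and then take $\delta$ small. The sets $\mathcal F(\zeta)$ are convex. The graph of $\mathcal F$ is closed, since the conditions on $f$ pass to weak limits.

The Kakutani--Fan--Glicksberg theorem gives $z\in\mathcal F(z)$. Then $y=\bar y+z$ solves \eqref{ql} with the control $f-a(y)\Delta\bar y$. Well-posedness of the linear equation for $z$ shows that $(y,y_t)\in C([0,T];X^m)$. The size of $y$ is $O(\e)=O(\delta)$, and $T=S\e^{-\alpha}=O(\delta^{-\alpha})$. \qed

\subsection{Proof of Theorem \ref{T2}(iii) and of Theorem \ref{T3}}

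A \emph{ray} of $c$ is the projection to $M$ of an integral curve of the Hamiltonian $c(t,x)|\xi|$, for $0\le t\le T$. If a ray misses $\overline\omega$, Gaussian beams \cite{Ra} show that \eqref{lin} is not exactly controllable in time $T$. The next lemma is the counterpart for \eqref{ql}, where the rays depend on the control.

\begin{lemma}\label{nec}
There is $y_*\in H^{m+1}$ with the following property. If $\delta>0$ and a solution of \eqref{ql} steers $(\delta y_*,0)$ to rest in time $T$, then every ray of $c=\sqrt{a(y)}$ meets $\overline\omega$.
\end{lemma}

\begin{proof}
By Baire's theorem there is a real $y_*\in H^{m+1}$ that is not microlocally in $H^{m+3/2}$ at any point of $T^*M\setminus0$. Extend $y$ by zero for $t>T$, and then as an even function of $t$. On $\R\times(M\setminus\overline\omega)$ the extension solves \eqref{ql} with $f=0$. By the equation, it lies in $H^{m+1}_{\rm loc}$ there.

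We use the following case of Bony's theorems \cite{Bo}. Consider a real $H^s_{\rm loc}$ solution of a smooth, strictly hyperbolic, nonlinear equation of second order in $d$ variables, with $s>d/2+4$. It is microlocally in $H^{s+1}$ at noncharacteristic points, and this regularity propagates along null bicharacteristics. We take $s=m+1$ and $d=n+1$.

Suppose that the ray starting at $(x_0,\xi_0)$ misses $\overline\omega$. Since $y=0$ for $t>T$, propagation shows that $y$ is in $H^{m+2}$ at one characteristic point $(0,x_0,\tau_0,\xi_0)$. By evenness, the same holds at $(0,x_0,-\tau_0,\xi_0)$. So it holds at $(0,x_0,\tau,\xi_0)$ for every $\tau$, and at $(0,x_0,\pm1,0)$. Taking the trace at $t=0$ shows that $y_*$ is in $H^{m+3/2}$ at $(x_0,\xi_0)$, a contradiction.
\end{proof}

For both theorems it therefore suffices to find a ray that misses $\overline\omega$. The speeds that occur are $C^1$ in $(t,x)$ and $C^2$ in $x$.

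\begin{proof}[Proof of Theorem \ref{T2}(iii)]
For both equations we have $\|c-1\|_{C^1}\le C\rho$. A ray with unit tangent $\theta$ satisfies $\dot x=c\theta$, and the covariant derivative of $\theta$ has length at most $|\nabla c|$. Start the ray along the given geodesic. On the torus, its distance from that geodesic is at most $C\rho t^2$. On the sphere, the bivector $x\wedge\theta$ moves with speed at most $|\nabla c|$, so the distance is at most $C\rho t$. In both cases the ray misses $\overline\omega$ if $T\le c_0\rho^{-\alpha}$ and $c_0$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}: case (a)]
We use two classical results on free homotopy classes of noncontractible simple closed curves in a closed orientable surface.
\begin{itemize}
\item For any metric, the shortest loops in such a class are simple, and any two of them are equal or disjoint. Their lifts to the universal cover minimize length between any two of their points \cite{Mo,He,FHS}.
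\item A two-torus that is covered by the shortest loops of each such class is flat \cite{In}; see also \cite{Ba}.
\end{itemize}
We can thus choose a class whose shortest loops all lie in an embedded closed annulus $\mathcal A$ bounded by shortest loops. The annulus may reduce to one curve. On the torus, choose a class whose shortest loops do not cover $M$, and remove one gap between them. In higher genus, take the annulus between the two outermost shortest loops of any such class.

Choose $r>0$ so small that the $3r$-neighbourhood of $\mathcal A$ is the union of $\mathcal A$ and two embedded normal collars. Put $\omega=\{\operatorname{dist}(\cdot,\mathcal A)>2r\}$.

Let $\widetilde{\mathcal A}$ be a lift of $\mathcal A$ to the universal cover, and let $\mathcal N$ be its closed $r$-neighbourhood. For a path $\sigma$ in $\mathcal N$, let $|\sigma|$ be its length. Let $|\sigma|_s$ be the length of the part at distance at least $s$ from $\widetilde{\mathcal A}$. We claim that for $0<s<r$ there is $\tau(s)>0$ such that
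\begin{equation}\label{gap}
|\sigma|\ge d+\tau(s)|\sigma|_s
\end{equation}
whenever the ends of $\sigma$ lie on the same boundary line of $\widetilde{\mathcal A}$, at distance $d$ from each other.

To see this, let $\psi\in C^\infty(M;[0,1])$ vanish near $\mathcal A$ and equal $1$ at distance at least $s$ from it. By compactness, the loops in our class that meet $\supp\psi$ exceed the minimal length by a fixed amount. So, for small $\tau$, the boundary loops of $\mathcal A$ are still shortest for the metric $(1-\tau\psi)^2g$. Their lifts then minimize length for that metric, which gives \eqref{gap}.

Now let $|c-1|\le\rho<\frac12$, and extend $c$ constantly in time for $t\ge T$. Take two points of a boundary line of $\widetilde{\mathcal A}$ at distance $2T$. Consider the paths in $\mathcal N$ that leave the first point at time $0$ and satisfy $|\dot x|\le c(t,x)$. By the Arzel\`a--Ascoli theorem, one of them, $x(t)$, reaches the second point earliest. Its travel time exceeds $T$.

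No such path reaches an intermediate point $x(t_2)$ before time $t_2$. Otherwise we could follow the remaining route at full speed and arrive strictly earlier, because $c$ is Lipschitz in $t$. Consequently, if a subarc of $x$ has length $\ell$ and its ends are joined in $\mathcal N$ by a path of length $\ell'$, then $\ell/(1+\rho)\le\ell'/(1-\rho)$. In particular,
\begin{equation}\label{fermat}
(1-2\rho)\ell\le\ell' .
\end{equation}

Suppose that $x$ touches $\partial\mathcal N$, and let $s<r/2$. Consider the maximal subarc through the point of contact that stays at distance at least $s$ from $\widetilde{\mathcal A}$. Call its length $\ell$. A part of length at least $r$ lies at distance at least $r/2$ from $\widetilde{\mathcal A}$. Join the ends of the subarc to $\widetilde{\mathcal A}$ by normal segments of length $s$. Their feet lie on the same boundary line, at some distance $d$. By \eqref{gap} and \eqref{fermat},
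\[
\ell+2s\ge d+\max\{r\tau(r/2),\ \tau(s)\ell\},\qquad (1-2\rho)\ell\le d+2s .
\]
Hence
\[
\max\{r\tau(r/2),\ \tau(s)\ell\}\le4s+2\rho\ell .
\]
This is impossible if we first choose $s$ with $8s<r\tau(r/2)$ and then $\rho$ with $4\rho<\tau(s)$. These choices do not depend on $T$ or $c$.

So $x$ is a time-optimal path in the interior of $\mathcal N$. By Pontryagin's maximum principle, it is the projection of an integral curve of $c(t,x)|\xi|$. Its image in $M$ is a ray that misses $\overline\omega$. For \eqref{ql}, note that $\sup|c-1|$ is small when $\sup|y|$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}: case (b)]
Let $2r$ be the distance from the geodesic to $\omega$. Let $\widetilde{\mathcal A}$ be a lift of the geodesic, and let $\mathcal N$ be its closed $r$-neighbourhood. Suppose that the curvature is at most $-k^2<0$. At distance $s$ from $\widetilde{\mathcal A}$, the nearest-point projection onto $\widetilde{\mathcal A}$ multiplies lengths by at most $1/\cosh(ks)$. So \eqref{gap} holds for paths with ends on $\widetilde{\mathcal A}$, with $\tau(s)=1-1/\cosh(ks)$. The rest of the proof of case (a) applies without change.
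\end{proof}

\section{Examples and Comments}

The curvature conditions of Yao \cite{Y1} and the sign condition of Liu \cite{Liu} are sufficient conditions for one given linear equation. For quasilinear equations in several dimensions, the results of \cite{Y2,Zh,CLZ} work near an equilibrium at which the linearized equation is controllable. In Theorem \ref{T2} the linearized equation is in general not controllable, and Theorem \ref{T3} shows that the nonlinearity cannot always make up for this. The use of an auxiliary path from rest to rest follows Coron's return method \cite{Co}.

The closest linear results concern moving control regions \cite{LLTT,Le}. In particular, Letrouit \cite{Le} shows that a slowly moving ball observes waves on the flat two-torus, and he also studies obstructions. Here the region is fixed, and the speed is changed by functions that are harmonic outside it. This restriction is what allows a control in $\omega$ to generate the change in \eqref{ql}. Averages over sublattices appear in the work of Anantharaman and Maci\`a \cite{AM} on the Schr\"odinger equation. The flow induced by a potential on the space of closed geodesics is used by Maci\`a and Rivi\`ere \cite{MR}.

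\begin{example}
The lossless Westervelt equation of nonlinear acoustics is
\[
(y-\gamma y^2)_{tt}-\Delta y=f,\qquad\gamma\ne0 .
\]
Near rest, and after multiplying the control by $a(y)$, it has the form \eqref{ql} with $a=(1-2\gamma y)^{-1}$ and $b=2\gamma a$. On a flat torus, a source in any ball joins states of norm $\delta$ in time $O(\delta^{-1/2})$. For $\gamma=0$ and a small ball, exact controllability fails in every time.
\end{example}

\begin{example}
Consider $u_{tt}-\operatorname{div}(\mathsf a(u)\nabla u)=f$, with $\mathsf a(0)=1$ and $\mathsf a'(0)\ne0$. Near rest, the substitution $y=\int_0^u\mathsf a$ reduces it to \eqref{ql}. So all three theorems apply to this equation in divergence form.
\end{example}

\begin{example}
On $(\R/2\pi\mathbb Z)^2$ let $A=\operatorname{diag}(1,\,1+\lambda\cos x_1)$, where $0\le\lambda<1$. For $\lambda=0$, Conditions \ref{CL} and \ref{CN} hold for every $\omega$. For $\lambda>0$, the circle $\{x_1=0\}$ is the only shortest loop in its class. The proof of Theorem \ref{T3} shows that both conditions fail for every $\omega$ whose closure misses this circle.
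\end{example}

\begin{remark}
We have proved rigidity only for orientable surfaces of positive genus. The round sphere shows that Theorem \ref{T1} does not extend to genus zero. We do not classify the other metrics on $S^2$, or the non-flat metrics on tori of dimension at least three. Manifolds with boundary are not treated.
\end{remark}

\end{document}
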